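# An asymptotic analysis of the spacing-based ICA estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimator of Independent Component Analysis (ICA) that minimizes a sum of $m$-spacing entropy estimates after prewhitening. This is the criterion behind the RADICAL algorithm. To our knowledge, neither its rate of convergence nor its limiting distribution is known. We determine both, for smooth sources in any fixed dimension and every window $m\sim\lambda n^\alpha$ with $0<\alpha<1$, where $n$ is the sample size. The error is of order $(nm\log n)^{-1/4}$ for $\alpha<3/5$, of order $n^{1/2}m^{-3/2}$ for $3/5\le\alpha\le2/3$, and of order $n^{-1/2}$ for $\alpha\ge2/3$. The customary window $m=\sqrt n$ therefore gives the rate $n^{-3/8}(\log n)^{-1/4}$ and is not root-$n$ consistent. For $\alpha>2/3$, the estimator matches symmetric FastICA run with the true score functions, and it attains the Cramér–Rao bound once the whitening constraint is removed.

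## I. Introduction

Independent Component Analysis seeks a linear transformation that makes the coordinates of an observed vector independent [1]. For whitened data, minimizing mutual information amounts to minimizing the sum of the marginal entropies over all rotations. Methods such as FastICA replace each entropy by the mean of a chosen nonlinearity. Their asymptotic variances are known in closed form and depend on how well the nonlinearities fit the sources [2], [3].

One may instead estimate the entropies themselves. Vasicek's estimator [4] does so by sorting the sample and averaging the logarithms of the distances between order statistics $m$ places apart. Contrasts built on order statistics were studied by Pham [5]. Learned-Miller and Fisher [6] made the $m$-spacing contrast, with $m=\sqrt n$, the basis of RADICAL, which became a standard benchmark for nonparametric ICA.

The limit theory of spacing statistics covers a single fixed projection of the data. It does not give the accuracy of the minimizer, because the sampling error oscillates rapidly as the projection turns. This paper asks whether the minimizer is root-$n$ consistent, whether it is efficient, and how $m$ should be chosen. We find two thresholds. Below $m\asymp n^{2/3}$, the oscillations dominate the usual sampling error. Below $m\asymp n^{3/5}$, the minimizer is selected by the extreme values of a Gaussian field.

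Section II defines the model and the estimators. Section III splits the contrast into a smooth part and a rough part. Section IV derives the limiting distributions and reviews related work. Section V concludes, and the longer proofs are in the appendices.

## II. ICA data model and method

Below, $c$ and $C$ are positive constants that may change from line to line. We write $X\prec\Psi$, or $X=O_\prec(\Psi)$, if for all $\varepsilon,p>0$ we have $\mathbb P(|X|>n^\varepsilon\Psi)\le n^{-p}$ for large $n$, uniformly in any deterministic parameters. This relation is preserved by maxima over polynomially many variables. The constant $c$ never depends on $\varepsilon$.

### A. Data model

We observe $x_t=As_t$, $t=1,\dots,n$. The matrix $A$ is an invertible $d\times d$ matrix, and $d\ge2$ is fixed. The $s_t$ are i.i.d. copies of a vector $s$ whose components are independent, with mean zero, variance one and densities $f_1,\dots,f_d$. The sample covariance matrix is $\hat\Sigma$.

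### B. Two variants of the spacing estimator

Put $h=m/n$. For $b\neq0$, let $y_{(1)}\le\dots\le y_{(n)}$ be the sorted values of $b^{\mathsf T}x_t$. Define

$$\hat H(b)=\frac1{n-m}\sum_{k=1}^{n-m}\log\frac{y_{(k+m)}-y_{(k)}}h .$$

The *prewhitened estimator* $\hat B$ is a global minimizer of $\sum_i\hat H(b_i)$ subject to $B\hat\Sigma B^{\mathsf T}=I$, where $b_i^{\mathsf T}$ are the rows of $B$. The *unconstrained estimator* $\check B$ is a global minimizer of

$$\sum_i\hat H(b_i)-\log|\det B|. \tag{1}$$

Both exist almost surely when $d\le m<n$. Function (1) is invariant under scaling and permutation of the rows. Since $|\det B|$ is constant under the whitening constraint, $\hat B$ minimizes (1) under that constraint.

**Definition 1.** Permute and rescale the rows of $\hat B$ so that $\hat BA=I+\hat\Theta$, where $\hat\Theta$ has zero diagonal and the smallest possible norm. We call $\hat\Theta$ the error matrix. The matrix $\check\Theta$ is defined likewise from $\check B$.

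Both estimators are affine equivariant, so we take $A=I$ in all proofs.

The implementation in [6] also adds jittered copies of the observations, to suppress false minima, and searches over a grid of angles. Our results concern the criterion itself, without these two devices.

## III. Local behavior of the contrast function

### A. Assumptions

1. At most one source is Gaussian.
2. Each $f_i$ is positive. The score $\psi_i=f_i'/f_i$ is $C^3$, and it and its first three derivatives have polynomial growth.
3. $\mathbb E\exp(|s|^a)<\infty$ for some $a>0$.
4. $m/n^\alpha\to\lambda\in(0,\infty)$ for some $\alpha\in(0,1)$.

Logistic sources, hyperbolic secant sources and finite Gaussian mixtures satisfy conditions 2 and 3. No symmetry is required.

Each $f_i$ is bounded, because $\int|f_i'|<\infty$. Define

$$\kappa_i=\int\psi_i^2f_i,\qquad \beta_i=\int f_i^3,\qquad a_{ij}=\kappa_i+\kappa_j-2,\qquad \tau_n=\frac n{m^{3/2}}.$$

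Integration by parts gives $\int\psi_if_i=0$, $\int y\psi_if_i=-1$ and $\int\psi_i'f_i=-\kappa_i$. Hence $\kappa_i\ge1$, with equality only for a Gaussian source. It follows that $a_{ij}>0$ for $i\ne j$, and that the form

$$q(\Theta)=\sum_{i\ne j}\big(\kappa_i\Theta_{ij}^2+\Theta_{ij}\Theta_{ji}\big)$$

is positive definite on matrices with zero diagonal.

**Lemma 2.** There is $\delta\in(0,\min\{1/4,1-\alpha\})$ such that $\|\hat\Theta\|+\|\check\Theta\|\le n^{-\delta}$ with probability tending to one.

*Proof.* See Appendix B. ∎

### B. Smooth and rough parts

Fix a row $i$ and drop its index. Let $\xi_t$ be the $i$th component of $s_t$, and let $Z_t\in\mathbb R^{d-1}$ collect the others. For $\theta\in\mathbb R^{d-1}$, put $Y_t=\xi_t+\theta^{\mathsf T}Z_t$, with density $f_\theta$ and distribution function $F_\theta$.

The variables $U_t=F_\theta(Y_t)$ are i.i.d. uniform for every $\theta$. Write

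$$D_k=Y_{(k+m)}-Y_{(k)},\qquad \Delta_k=U_{(k+m)}-U_{(k)},\qquad v_k=\Delta_k/h-1 .$$

With $\varphi(v)=v-\log(1+v)$, we have the identity

$$\sum_k\log\frac{D_k}h=S(\theta)-R(\theta),\qquad S=\sum_k\Big(\log\frac{D_k}{\Delta_k}+v_k\Big),\qquad R=\sum_k\varphi(v_k).$$

The term $R\ge0$ measures accidental clumping of the projected sample. Its law does not depend on $\theta$.

Let $\theta_i$ be the off-diagonal part of row $i$ of $\Theta$. At $B=I+\Theta$, the contrast (1) multiplied by $n-m$ is

$$\mathcal J(\Theta)=\sum_i\big(S_i(\theta_i)-R_i(\theta_i)\big)-(n-m)\log|\det(I+\Theta)|.$$

The smooth part behaves like a negative log-likelihood with known densities. Put $V_{ij}=n^{-1/2}\sum_t\psi_i(s_{ti})s_{tj}$ and $V_i=(V_{ij})_{j\ne i}$.

**Lemma 3.** For $1/n\le r\le n^{-\delta}$,

$$\sup_{|\theta|\le r}\Big|S_i(\theta)-S_i(0)-\tfrac n2\kappa_i|\theta|^2+\sqrt n\,\theta^{\mathsf T}V_i\Big|\prec n^{-c}\big(\sqrt n\,r+nr^2\big).$$

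*Proof.* See Appendix C. ∎

The rough part is close to a degenerate U-statistic. Let $\Lambda(v)=(1-|v|)_+$ and

$$W(\theta)=\frac1m\sum_{t<t'}\Big[\Lambda\Big(\frac{U_t-U_{t'}}h\Big)-h\Big].$$

In kernels, differences of uniform variables are taken modulo one, in $(-1/2,1/2]$.

**Lemma 4.** Let $1/n\le r\le h$, and let $\theta,\theta'$ range over the ball of radius $n^{-\delta}$. Then

(a) $\sup|W|\prec h^{-1/2}$, $\ \nabla W(0)\prec h^{-3/2}$, and $\sup_{|\theta-\theta'|\le r}|W(\theta)-W(\theta')|\prec rh^{-3/2}$;

(b) $\sup|R(\theta)-R(0)-W(\theta)+W(0)|\prec n^{-c}h^{-1/2}$;

(c) $\sup_{|\theta|\le r}|R(\theta)-R(0)-\theta^{\mathsf T}\nabla W(0)|\prec rh^{-3/2}\big(n^{-c}+\sqrt{r/h}\big)$.

*Proof.* See Appendix D. ∎

### C. A preliminary rate

We have $\log\det(I+\Theta)=-\sum_{i<j}\Theta_{ij}\Theta_{ji}+O(\|\Theta\|^3)$. Lemma 3 therefore gives, uniformly on $\|\Theta\|\le r$,

$$\mathcal J(\Theta)-\mathcal J(0)=\frac n2q(\Theta)-\sqrt n\langle V,\Theta\rangle-\sum_i\big(R_i(\theta_i)-R_i(0)\big)+O_\prec\big(n^{-c}(\sqrt n\,r+nr^2)\big). \tag{2}$$

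Set $r_*=(nm)^{-1/4}$ if $\alpha\le3/5$, and $r_*=(1+\tau_n)/\sqrt n$ otherwise.

**Corollary 5.** For every $\varepsilon>0$, $\|\hat\Theta\|+\|\check\Theta\|\le n^\varepsilon r_*$ with probability tending to one.

*Proof.* By Lemma 4, the rough terms in (2) are $O_\prec(h^{-1/2}\min\{1,r/h\})$. For $r_*\le r\le n^{-\delta}$, it follows that

$$\sup_{\|\Theta\|\le r}\big|\mathcal J(\Theta)-\mathcal J(0)-\tfrac n2q(\Theta)\big|\prec nr(n^{-c}r+r_*).$$

Taking dyadic $r$, we get $\mathcal J(\Theta)-\mathcal J(0)\ge cn\|\Theta\|^2$ on $n^\varepsilon r_*\le\|\Theta\|\le n^{-\delta}$. The feasible matrix $\hat\Sigma^{-1/2}$ has error $O_\prec(n^{-1/2})$, so its contrast is $\mathcal J(0)+O_\prec(nr_*^2)$. Lemma 2 completes the proof. ∎

Near the identity, the whitening constraint reads $B=e^\Omega\hat\Sigma^{-1/2}$ with $\Omega$ skew-symmetric. Let $\omega=(\Omega_{ij})_{i<j}\in\mathbb R^\nu$, where $\nu=d(d-1)/2$. The entries $\Theta_{ij}=B_{ij}/B_{ii}$ are smooth functions of $(\omega,\hat\Sigma)$, with

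$$\Theta_{ij}=\Omega_{ij}-\tfrac12\hat\Sigma_{ij}+O\big(|\omega|^2+\|\hat\Sigma-I\|^2\big). \tag{3}$$

Moreover $\hat\Sigma=I+n^{-1/2}Q+O_\prec(1/n)$, where $Q=n^{-1/2}\sum_t(s_ts_t^{\mathsf T}-I)$. The bound of Corollary 5 therefore also holds for the coordinates $\hat\omega$ of $\hat B$, after permutation and change of signs.

## IV. Asymptotic analysis of the spacing estimator

### A. Gaussian approximation

A kernel is *degenerate* if its mean in either argument vanishes.

**Lemma 6.** Let $X$ have at most $n^C$ coordinates, each of one of the forms

$$n^{-1/2}\sum_{t\le n_1}g(s_t),\qquad (n\sqrt h)^{-1}\sum_{t<t'\le n_1}K(s_t,s_{t'}),$$

where $n_1\le n$, $g$ is centered, and $K$ is symmetric and degenerate. Suppose that, for a fixed polynomial $P$,

$$|g(s)|\le P(s),\qquad |K(s,s')|\le P(s)P(s')\big(h+1\{|U(s)-U(s')|\le h\}\big),$$

where $U(s)$ is uniform and may depend on the coordinate.

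Let $\Phi$ be a bounded function whose partial derivatives of orders one to three have absolute sum at most $M$ everywhere. Then, for any centered Gaussian vector $X^*$,

$$|\mathbb E\Phi(X)-\mathbb E\Phi(X^*)|\prec M\big(\sqrt h+\|\mathrm{Cov}X-\mathrm{Cov}X^*\|_{\max}\big).$$

Next, let $G_1,\dots,G_d$ be independent, centered, stationary Gaussian fields on $\mathbb R^{d-1}$ with covariances

$$\rho_i(x)=\tfrac32\,\mathbb E\,(\Lambda*\Lambda)\big(f_i(\xi)\,x^{\mathsf T}(Z-Z')\big).$$

Here $(\xi,Z)$ refers to row $i$, and $Z'$ is an independent copy of $Z$.

**Lemma 7.** We have $\rho_i(x)=1-3\beta_i|x|^2+o(|x|^2)$ at zero. For $x\neq0$, $0\le\rho_i(x)<1$ and $\rho_i(x)\le C|x|^{-1/2}$. Uniformly for $|\theta|,|\theta'|\le n^{-\delta}$,

$$3h\,\mathrm{Cov}\big(W_i(\theta),W_j(\theta')\big)=1\{i=j\}\,\rho_i\big((\theta-\theta')/h\big)+O(n^{-c}).$$

Both lemmas are proved in Appendix E.

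### B. Main result

**Theorem 8.** Suppose that the assumptions of Section III-A hold.

(i) If $\alpha<3/5$, the variables $(nm\log n)^{1/4}\hat\Theta_{ij}$, $i<j$, converge jointly in distribution to independent centered normal variables with variances

$$\frac2{a_{ij}\sqrt{3(d-1)(3-5\alpha)}}. \tag{4}$$

(ii) If $\alpha=3/5$, then $(\hat\Theta_{ij}/h)_{i<j}$ converges in distribution to the almost surely unique maximizer over $x\in\mathbb R^\nu$ of

$$\sum_iG_i(x^{(i)})-\frac{\sqrt3}2\lambda^{5/2}\sum_{i<j}a_{ij}x_{ij}^2. \tag{5}$$

Here $x^{(i)}$ is the off-diagonal part of row $i$ of the skew-symmetric matrix with upper entries $x$.

(iii) If $\alpha>3/5$, then $\sqrt n\,\hat\Theta_{ij}/\sigma_{ij,n}\to\mathcal N(0,1)$ for $i\ne j$, where

$$\sigma_{ij,n}^2=\frac{a_{ij}+(\kappa_j-1)^2+2(\beta_i+\beta_j)\,n^2/m^3}{a_{ij}^2}. \tag{6}$$

In (i) and (ii), $\hat\Theta_{ij}+\hat\Theta_{ji}$ is negligible on the stated scale.

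*Proof.* We prove (iii) here. Statements (i) and (ii) are proved in Appendix F.

Put $E_i=h^{3/2}\nabla W_i(0)$. Its entry $E_{ij}$ has the second form in Lemma 6, with kernel

$$\Lambda'\Big(\frac{F_i(s_i)-F_i(s_i')}h\Big)\big(f_i(s_i)s_j-f_i(s_i')s_j'\big),$$

where $F_i$ is the distribution function of source $i$.

This kernel has second moment $4h\beta_i$, so $\mathrm{Var}\,E_{ij}\to2\beta_i$. Kernels with the same $i$ and different $j$ are uncorrelated. For different $i$, their product has mean $O_\prec(h^2)$. Degenerate statistics are also uncorrelated with linear ones. By Lemma 6, $(V,Q,E)$ is asymptotically normal, and in the limit the $E_{ij}$ are independent of each other and of $(V,Q)$.

Since $\alpha>3/5$, we have $r_*/h\le n^{-c}$. Put $\tilde V=V+\tau_nE$ and take $\varepsilon$ small. By (2) and Lemma 4(c), uniformly on $\|\Theta\|\le n^\varepsilon r_*$,

$$\mathcal J(\Theta)-\mathcal J(0)=\tfrac n2q(\Theta)-\sqrt n\langle\tilde V,\Theta\rangle+o_P(nr_*^2). \tag{7}$$

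The remainder in (3) changes the right side of (7) by $o_P(nr_*^2)$. We may therefore minimize the strictly convex quadratic in $T=\sqrt n\,\Theta$ under the linear constraints $T_{ij}+T_{ji}=-Q_{ij}$. This gives

$$\sqrt n\,\hat\Theta_{ij}=\frac{\tilde V_{ij}-\tilde V_{ji}-(\kappa_j-1)Q_{ij}}{a_{ij}}+o_P(1+\tau_n).$$

Finally, $\mathrm{Var}\,V_{ij}=\kappa_i$, $\mathrm{Cov}(V_{ij},V_{ji})=1$, $\mathrm{Cov}(V_{ij},Q_{ij})=-1$ and $\mathrm{Var}\,Q_{ij}=1$. Formula (6) follows. ∎

**Remark 9.** The estimator is root-$n$ consistent exactly when $\alpha\ge2/3$. For $\alpha>2/3$, the last term in (6) vanishes in the limit. What remains is the variance of generalized symmetric FastICA [2], [3], evaluated at the true nonlinearities $-\psi_i$.

**Example 1.** Take two sources with density $\frac12\operatorname{sech}(\pi y/2)$, so that $\kappa_i=\pi^2/8$ and $\beta_i=1/8$. Theorem 8 gives the following values.

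| Window | Asymptotic variance of $\hat\Theta_{12}$ |
|---|---|
| $m=n^{1/2}$ | $3.49\,n^{-3/4}(\log n)^{-1/2}$ |
| $m=n^{2/3}$ | $4.68/n$ |
| $m=n^{3/4}$ | $2.39/n$ |

### C. Attaining the Cramér–Rao bound

When the source densities are known, the Cramér–Rao bound for the $(i,j)$ error is $\kappa_j/(n(\kappa_i\kappa_j-1))$ [2].

**Theorem 10.** If $\alpha>3/5$, then $\sqrt n\,\check\Theta_{ij}/\check\sigma_{ij,n}\to\mathcal N(0,1)$, where

$$\check\sigma^2_{ij,n}=\frac{\kappa_j}{\kappa_i\kappa_j-1}+\frac{2(\kappa_j^2\beta_i+\beta_j)}{(\kappa_i\kappa_j-1)^2}\,\frac{n^2}{m^3}.$$

In particular, $\check B$ attains the bound for all pairs at once whenever $\alpha>2/3$.

*Proof.* Minimizing (7) without constraint gives

$$\sqrt n\,\check\Theta_{ij}=\frac{\kappa_j\tilde V_{ij}-\tilde V_{ji}}{\kappa_i\kappa_j-1}+o_P(1+\tau_n).$$

The covariances were computed above. ∎

### D. Related work

Cressie [7], Hall [8] and van Es [9] proved limit theorems for spacing statistics of one univariate sample. Those results do not describe the dependence between projections. Pham [5] studied the contrast property of criteria based on order statistics. The evidence in [6] for the accuracy of the demixing matrix is experimental.

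Among other nonparametric methods, Chen and Bickel [10] obtained efficiency by estimating the scores and solving the efficient score equation. Consistency is known for log-concave maximum likelihood [11] and for a Wasserstein contrast [12]. Efficient ICA estimators thus exist already. Theorem 10 shows that the spacing contrast yields one when its window is enlarged.

The extra variance in (6) resembles the small-bandwidth effect found by Cattaneo, Crump and Jansson [13] for average derivatives. Lemma 6 and its application combine the martingale treatment of degenerate U-statistics [14] with the smooth maximum of [15]. Appendix F uses the classical block method for Gaussian extremes [16], [17]. Each coordinate of our field enters two independent summands, as in the nonhierarchical random energy model of [18].

## V. Conclusion

We have obtained the exact rate and limiting distribution of the prewhitened spacing estimator for all polynomial windows. The window $\sqrt n$ loses a polynomial factor in accuracy. A window such as $n^{3/4}$ restores the parametric rate, and gives an efficient estimator once the whitening constraint is dropped. Nonsmooth sources and the jittered criterion are not covered.

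## Appendix A. Some preliminary results

**A regular event.** Let $L=(\log n)^{2/a}$. Let $\mathcal E$ be the event that $\max_t|s_t|\le L$ and that every slab $\mathcal S\subset\mathbb R^d$ satisfies

$$\big|\#\{t:s_t\in\mathcal S\}-n\mathbb P(\mathcal S)\big|\le C\log^2n\,\big(\sqrt{n\mathbb P(\mathcal S)}+1\big). \tag{8}$$

By Assumption 3 and the Vapnik–Chervonenkis relative deviation inequalities, $\mathbb P(\mathcal E^c)$ decays faster than any power of $n$.

On $\mathcal E$, simultaneously for all projections, $v_k\prec m^{-1/2}$ and consecutive $U_{(k)}$ are $O_\prec(1/n)$ apart. For $|\theta|\le1$, we also have $ch\le D_k\le4L$ and $\sum_kD_k\le4Lm$. Hence $S$, $R$ and $W$ are $n^C$-Lipschitz there.

**Densities.** Let $\mu_\theta(y)=\mathbb E[Z\mid Y=y]$. Fix any $\delta>0$. For $|\theta|\le n^{-\delta}$, in the $C^2$ norm on $[-3L,3L]$,

$$f_\theta/f=1+O_\prec(|\theta|^2),\qquad \mu_\theta=-\theta\psi+O_\prec(|\theta|^2). \tag{9}$$

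To see this, write

$$\frac{f(y-t)}{f(y)}=1-t\psi(y)+t^2\int_0^1(1-v)\frac{f''(y-vt)}{f(y)}\,dv.$$

Put $t=\theta^{\mathsf T}Z$, and take expectations against $1$ and $Z$. On $|Z|\le n^{\delta/2}$, the integral and its first two derivatives in $y$ are at most $(\log n)^C$. On the complement, they are at most $(1+|Z|)^C\exp((\log n)^C)$. That complement has probability at most $\exp(-n^c)$, which proves (9).

**Conditional centering.** Since $\nabla_\theta F_\theta=-f_\theta\mu_\theta$, we have

$$\nabla_\theta U_t=f_\theta(Y_t)\zeta_t,\qquad \zeta_t=Z_t-\mu_\theta(Y_t). \tag{10}$$

Given $Y_1,\dots,Y_n$, the $\zeta_t$ are independent and centered. Their unconditional moments are bounded. The conditional Marcinkiewicz–Zygmund inequality shows that, for coefficients $e_t$ depending only on $Y_1,\dots,Y_n$,

$$\sum_te_t^2\prec\Psi^2\quad\Longrightarrow\quad\sum_te_t\zeta_t\prec\Psi. \tag{11}$$

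**Degenerate sums.** For variables with polynomially bounded moments and $\Psi\ge n^{-C}$, the relation $X\prec\Psi$ is equivalent to $\|X\|_p\prec\Psi$ for all $p$.

Let $K$ be a degenerate kernel with such moments. Suppose that $K\prec K_1$, and that its conditional second moment given either argument is $O_\prec(K_2^2)$. Apply Rosenthal's inequality to the inner sum and Burkholder's inequality to the outer sum. For any index set $\mathcal I$, this gives

$$\sum_{t'\in\mathcal I}\sum_{t<t'}K(s_t,s_{t'})\prec\sqrt{|\mathcal I|}\,\big(\sqrt nK_2+K_1\big). \tag{12}$$

**From gradients to suprema.** Let $g$ be $n^C$-Lipschitz on $\mathcal E$, and let $\Psi\ge n^{-C}$. If $\nabla g(\theta)\prec\Psi$ at each fixed point of a ball of radius $r$, then

$$\text{the oscillation of }g\text{ on that ball is }O_\prec(r\Psi). \tag{13}$$

Indeed, for $p>d$, Morrey's inequality bounds the $p$th power of the oscillation by $C_pr^p$ times the average of $|\nabla g|^p$. Take expectations on $\mathcal E$ and let $p$ be large.

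## Appendix B. Proof of Lemma 2

Let $b$ be a unit vector, and let $g$ and $H(b)$ be the density and entropy of $b^{\mathsf T}s$. Then $g\le M:=\sqrt d\max_i\|f_i\|_\infty$. The entropy of a law on an interval is at most the logarithm of its length. Applying this to the $k$th window $I_k$ gives

$$\log\frac{D_k}{\Delta_k}\ge-\log M+\frac1{\Delta_k}\int_{I_k}g\log\frac Mg .$$

The integrand is nonnegative. On $\mathcal E$, all points outside a set of mass $O(h)$ lie in $m$ windows. Since $g$ has unit variance, $\int g\log^2(M/g)\le C\int\sqrt g\le C$. Summing over $k$ and using the Cauchy–Schwarz inequality, we obtain $\hat H(b)\ge H(b)-n^{-c}$ for all unit $b$.

Conversely, on $\mathcal E$ and for $|\theta|\le n^{-1/3}$, (9) gives

$$\log(\Delta_k/D_k)=\log f(Y_{(k)})+O_\prec(|\theta|+D_k).$$

Thus (1), evaluated at $\hat\Sigma^{-1/2}$, equals the sum of the source entropies up to $O_\prec(n^{-c})$.

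Let $B$ be either estimator, with rows scaled to unit length. The two bounds show that the mutual information of $Bs$, for a fresh $s$, is at most $n^{-c}$ with probability tending to one. Since $H(b)\ge-\log M$, $|\det B|$ is then bounded below.

By Pinsker's inequality, bounded functions of two different coordinates of $Bs$ have covariance $O(n^{-c})$. Every limit point of such matrices is invertible and has pairwise independent outputs. It is therefore a signed permutation, by the identifiability theorem [1, Theorem 11]. Hence the error matrix $\Theta$ tends to zero in probability.

For a pair $i\ne j$, we may assume that source $i$ is not Gaussian. Let $y=(I+\Theta)s$ and $g_1,g_2\in C_c^\infty$. Then

$$\mathrm{Cov}\big(g_1(y_i),g_2(y_j)\big)=\Theta_{ij}\,\mathbb Eg_1'(s_i)\,\mathbb E[s_jg_2(s_j)]+\Theta_{ji}\,\mathbb E[s_ig_1(s_i)]\,\mathbb Eg_2'(s_j)+O(\|\Theta\|^2).$$

Choose $g_2$ so that both of its factors are nonzero. The two functionals of $g_1$ are linearly independent, because $f_i'(y)$ is not proportional to $yf_i(y)$. Two choices of $g_1$ therefore isolate $\Theta_{ij}$ and $\Theta_{ji}$. It follows that $\|\Theta\|\le Cn^{-c}+C\|\Theta\|^2$, which proves the lemma. ∎

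## Appendix C. Proof of Lemma 3

Fix $|\theta|\le r$. Almost surely there are no ties, and we relabel the sample in increasing order of $Y_t$. Write $p_k=f_\theta(Y_k)$. By (10),

$$\nabla S=\sum_k\frac{\mu_\theta(Y_{k+m})-\mu_\theta(Y_k)}{D_k}+\sum_k\Big[\Big(\frac1{D_k}-\frac{p_{k+m}}{\Delta_k}+\frac{p_{k+m}}h\Big)\zeta_{k+m}-\Big(\frac1{D_k}-\frac{p_k}{\Delta_k}+\frac{p_k}h\Big)\zeta_k\Big].$$

Each term of the first sum is an average of $\mu_\theta'$ over a window. By (9) and $\sum_kD_k\prec m$, this sum equals

$$-\theta\sum_t\psi'(\xi_t)+O_\prec(mr+nr^2)=n\kappa\theta+O_\prec\big((\sqrt n+m)r+nr^2\big).$$

For the second sum, put $\psi_\theta=f_\theta'/f_\theta$. Both $\psi_\theta$ and $\psi_\theta'$ are $O_\prec(1)$ on $[-3L,3L]$. Integration by parts gives

$$\frac1{D_k}-\frac{p_k}{\Delta_k}=\int_{I_k}\frac{Y_{k+m}-y}{D_k}\,\psi_\theta(y)\frac{f_\theta(y)}{\Delta_k}\,dy=\frac12\psi_\theta(Y_k)+O_\prec(D_k).$$

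In the same way, $1/D_k-p_{k+m}/\Delta_k=-\frac12\psi_\theta(Y_{k+m})+O_\prec(D_k)$.

The terms $p_k/h$ cancel for $m<k\le n-m$. For the other $2m$ indices, $\min(U_k,1-U_k)=O(h)$, and the bound on $\psi_\theta$ then gives $p_k\prec h$.

Hence the coefficient of $\zeta_t$ is $-\psi(Y_t)+e_t$, with $\sum_te_t^2\prec m+nr^4$. We apply (11) to the $e_t$. Moreover, in the original labeling, the variables $\psi(Y_t)\zeta_t-\psi(\xi_t)Z_t$ are i.i.d., centered and $O_\prec(r)$. Altogether,

$$\nabla S(\theta)=n\kappa\theta-\sqrt n\,V_i+O_\prec\big(\sqrt m+(\sqrt n+m)r+nr^2\big).$$

The lemma follows from (13). ∎

## Appendix D. Proof of Lemma 4

**(a)** The kernel of $mW$ is degenerate and bounded, with conditional second moment $O(h)$. The kernel of $mh\nabla W$ is

$$K_\theta=\Lambda'\big((U-U')/h\big)(\nabla U-\nabla U').$$

It is degenerate by (10). It is $O_\prec(1)$, with conditional second moment $O_\prec(h)$. Thus (12) gives $W(\theta)\prec h^{-1/2}$ and $\nabla W(\theta)\prec h^{-3/2}$. A polynomial covering and (13) give the uniform statements.

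**(b)** Regard $R-W$ as a function of the uniform sample, and let $\#I$ count the sample points in $I$. Suppose that $I$ has length $h$, and that its endpoints are within $O_\prec(\sqrt m/n)$ of $U_{(k)}$ and $U_{(k+m)}$. Applying (8) to the two short intervals between these endpoints gives

$$v_k=-(\#I/m-1)+O_\prec(m^{-3/4}). \tag{14}$$

Delete the point $U_t=U_{(j)}$, keeping $m$ and $h$ fixed. By reflection we may assume $j\le n-m$. One window disappears, and each window with $j-m\le k<j$ grows by the gap $g_k=U_{(k+m+1)}-U_{(k+m)}$. Hence $R$ decreases by

$$\varphi(v_j)+\sum_{k=\max(1,j-m)}^{j-1}\big[\varphi(v_k)-\varphi(v_k+g_k/h)\big]=-\sum_{k=\max(1,j-m)}^{j-1}\frac{g_kv_k}h+O_\prec(1/m).$$

Call $t$ *interior* if $U_t\in[2h,1-2h]$. For interior $t$, the gaps tile $[U_{(j)},U_{(j+m)}]$. By (14), the decrease is

$$\frac1h\int_{U_t}^{U_t+h}\Big(\frac{\#(w-h,w]}m-1\Big)dw+O_\prec(m^{-3/4})=\frac1m\sum_{t'\ne t}\Big[\Lambda\Big(\frac{U_t-U_{t'}}h\Big)-h\Big]+O_\prec(m^{-3/4}).$$

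The last sum is exactly the decrease of $W$. For the $O(m)$ remaining points, both decreases are $O_\prec(m^{-1/2})$.

Let $d_t$ be the change in $R-W$ when $U_t$ is replaced by an independent copy. A replacement is a deletion followed by an insertion, so

$$\sum_td_t^2\prec nm^{-3/2}+1=h^{-1}(m^{-1/2}+h).$$

The moment form of the Efron–Stein inequality [19, Theorem 15.5] bounds the centered $L^p$ norm of $R-W$ by $C_p\|(\sum_td_t^2)^{1/2}\|_p$. All moments involved are polynomially bounded. Therefore

$$R-W-\mathbb E(R-W)\prec n^{-c}h^{-1/2}.$$

The expectation does not depend on $\theta$. A polynomial net now gives (b).

**(c)** For an interior point $U_t=U_{(j)}$, (14) gives

$$\frac{\partial R}{\partial U_t}=\frac{\varphi'(v_{j-m})-\varphi'(v_j)}h=\frac{\#(U_t,U_t+h]-\#[U_t-h,U_t)}{mh}+O_\prec\Big(\frac{m^{-3/4}}h\Big).$$

The main term is $\partial W/\partial U_t$. At the remaining points, both derivatives are $O_\prec(m^{-1/2}/h)$. The squared partial derivatives of $R-W$ therefore sum to $O_\prec(h^{-3}(m^{-1/2}+h))$. By (10) and (11),

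$$\nabla R(\theta)-\nabla W(\theta)\prec n^{-c}h^{-3/2}.$$

Between $0$ and $\theta$, with $|\theta|\le r$, both $U$ and $\nabla U$ change by $O_\prec(r)$. Since $\Lambda'$ is piecewise constant, $K_\theta-K_0\prec r$ unless the initial value of $U-U'$ is within $O_\prec(r)$ of $0$ or $\pm h$. The conditional second moment of $K_\theta-K_0$ is thus $O_\prec(r)$. By (12),

$$\nabla W(\theta)-\nabla W(0)\prec h^{-3/2}\big(\sqrt{r/h}+m^{-1/2}\big).$$

Applying (13) proves (c). ∎

## Appendix E. Proofs of Lemmas 6 and 7

### A. Proof of Lemma 6

Write $X=\sum_tX_t$, where $X_t$ collects the terms whose largest index is $t$. These are martingale differences, and Rosenthal's inequality gives $\|X_t\|_\infty\prec n^{-1/2}$. Let $\mathcal V_t$ be their conditional covariance matrices. We claim that

$$\|\mathcal V_t-\mathbb E\mathcal V_t\|_{\max}\prec\sqrt h/n. \tag{15}$$

For two kernels $K$ and $\tilde K$, the entry of $\mathcal V_t$ is

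$$\frac1{n^2h}\sum_{l,l'<t}N(s_l,s_{l'}),\qquad N(s,s')=\mathbb E_{s''}\big[K(s,s'')\tilde K(s',s'')\big].$$

The kernel $N$ is degenerate and $O_\prec(h)$. Given either argument, $|N|$ has mean $O_\prec(h^2)$, so $N^2$ has mean $O_\prec(h^3)$. By (12), the off-diagonal sum is $O_\prec(nh^{3/2}+\sqrt nh)$. The centered diagonal sum is $O_\prec(\sqrt nh)$.

For a kernel and a linear term, the entry is $n^{-3/2}h^{-1/2}$ times a sum of i.i.d. centered terms of size $O_\prec(h)$. For two linear terms it is deterministic. This proves (15).

Now replace $X_{n_1},X_{n_1-1},\dots$ in turn by independent Gaussian vectors with covariances $\mathbb E\mathcal V_t$, and expand $\Phi$ to third order. At each step the first-order terms have mean zero. The second-order terms differ by $O_\prec(M\sqrt h/n)$, and the remainders are $O_\prec(Mn^{-3/2})$. The total error is $O_\prec(M\sqrt h)$.

Gaussian interpolation then changes the covariance to that of $X^*$, at a cost of at most $M\|\mathrm{Cov}X-\mathrm{Cov}X^*\|_{\max}$. ∎

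### B. Proof of Lemma 7

The function $\Lambda*\Lambda$ is positive definite and supported on $[-2,2]$. It has a unique maximum at zero, near which it equals $\frac23-t^2+\frac12|t|^3$. This gives the expansion of $\rho_i$ and the bounds $0\le\rho_i<1$. Since $x^{\mathsf T}Z/|x|$ has a bounded density,

$$\rho_i(x)\le\mathbb E\min\Big\{1,\frac C{|x|f_i(\xi)}\Big\}\le C|x|^{-1/2}\int\sqrt{f_i}.$$

For two independent observations, let $\Lambda_\theta=\Lambda((U-U')/h)$. Then

$$3h\,\mathrm{Cov}\big(W(\theta),W(\theta')\big)=\frac{3(1-1/n)}{2h}\big(\mathbb E\Lambda_\theta\Lambda_{\theta'}-h^2\big).$$

Put $\gamma=\min\{\delta/2,(1-\alpha)/4\}$. Restrict the first observation to $|s|\le L$ and $\min_jf_j(s_j)\ge n^{-\gamma}$, and the second to $|Z'|\le L$. Given the first observation, $\Lambda_\theta$ has mean $h$. These restrictions therefore change the expectation by $O_\prec(hn^{-\gamma})$.

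On $[\xi-n^{-\gamma},\xi+n^{-\gamma}]$, the densities $f$, $f_\theta$ and $f_{\theta'}$ all equal $f(\xi)(1+O_\prec(n^{-\gamma}))$. This interval has mass much larger than $h$ on both sides of $Y$. Thus, with $v=f(\xi)(Y'-Y)/h$,

$$\Lambda_\theta=\Lambda(v)+O_\prec(n^{-\gamma})\,1\{|v|\le2\}.$$

The same holds at $\theta'$, with $v$ shifted by $f(\xi)(\theta'-\theta)^{\mathsf T}(Z'-Z)/h$. Integrating first over $\xi'$ gives

$$\mathbb E\Lambda_\theta\Lambda_{\theta'}=\tfrac23h\,\rho\big((\theta-\theta')/h\big)+O(hn^{-c}).$$

For two different rows, the second observation must lie in two nearly orthogonal slabs of width $O(hn^\gamma)$. This has probability $O(h^2n^{2\gamma})=O(hn^{-c})$. ∎

## Appendix F. Proof of Theorem 8 (i) and (ii)

### A. Reduction to a Gaussian field

Let $\alpha\le3/5$, so that $nr_*^2=h^{-1/2}$ and $\sqrt n\,r_*=h^{-1/4}$. Fix a small $\varepsilon$ and let $\mathcal B=\{|\omega|\le n^\varepsilon r_*\}$. Write $\theta_i(\omega,Q)$ for the rows in (3) when $\hat\Sigma$ is replaced by $I+n^{-1/2}Q$. Put

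$$\Pi(\omega)=\tfrac12n\sqrt{3h}\sum_{i<j}a_{ij}\omega_{ij}^2.$$

By (2), (3) and Lemma 4(a),(b), the function $-\sqrt{3h}\,\mathcal J$ equals

$$\sum_i\sqrt{3h}\,W_i\big(\theta_i(\omega,Q)\big)-\Pi(\omega) \tag{16}$$

on $\mathcal B$, up to a term free of $\omega$ and a uniform error $O_\prec(n^{-c})$. For a deterministic symmetric matrix $Q_0$, define

$$\Gamma(\omega)=\sum_iG_i\big(\theta_i(\omega,Q_0)/h\big)-\Pi(\omega).$$

We claim that, for any sets $\mathcal A_n\subset\mathcal B$,

$$\mathbb P(\hat\omega\in\mathcal A_n)\le\sup_{\|Q_0\|\le\log n}\mathbb P\Big(\sup_{\mathcal A_n}\Gamma\ge\sup_{\mathcal B}\Gamma-n^{-c}\Big)+o(1). \tag{17}$$

The difficulty is that whitening shifts the argument of $W_i$ by about $n^{-1/2}$, which may exceed its correlation length $h$. We use a small part of the sample to smooth this shift.

Let $\eta=n^{-\gamma}$ for a small $\gamma>0$, and $n_2=\lfloor\eta^2n\rfloor$. Let $W_i'$ be the part of $W_i$ that involves only the first $n-n_2$ observations. Multiply it by the factor $1+O(\eta^2)$ that restores the covariances of the $W_i$. By (12), $\sqrt h\,(W_i-W_i')\prec\eta$ at each fixed $\theta$.

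Split $Q=Q'+\sqrt{n_2/n}\,Q''$, where $Q''$ is the normalized sum over the last $n_2$ observations. Prokhorov's theorem states that the central limit theorem holds in total variation when some partial sum has a density; see [20]. It applies here, because $\sum_{t\le d}s_ts_t^{\mathsf T}$ has a density on the symmetric matrices. Thus $Q''$ converges in total variation to a nondegenerate Gaussian matrix $\Xi$.

Choose $\eta h$-nets of polynomial size in $\mathcal A_n$ and $\mathcal B$, and round each $\theta_i(\omega,Q)$ to a lattice of mesh $\eta h$. Let $w$ be an array indexed by rows and lattice points. Substitute $w$ for $\sqrt{3h}\,W$ in (16). Let $z(w,Q)$ be the smooth maximum $\eta\log\sum\exp(\cdot/\eta)$ of the result over the first net, minus that over the second.

Take a smooth $\chi$ with values in $[0,1]$ that is one on $[-1,\infty)$ and zero on $(-\infty,-2]$. Define

$$\Phi_0(w,Q)=\chi\big(z(w,Q)/\sqrt\eta\big)\,1\{\|Q\|\le\log n\},\qquad \Phi(w,Q')=\mathbb E_\Xi\,\Phi_0\big(w,Q'+\sqrt{n_2/n}\,\Xi\big).$$

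By Lemma 4(a), all the approximations just made change (16) and its maxima by $O_\prec(\eta)$. Since $\hat\omega$ is optimal and $Q''$ is independent of $(W',Q')$,

$$\mathbb P(\hat\omega\in\mathcal A_n)\le\mathbb E\Phi\big(\sqrt{3h}\,W',Q'\big)+o(1).$$

Each derivative in $w$ costs a factor $O(1/\eta)$ in absolute sum. The same holds for each derivative in $Q'$, which falls on the Gaussian density. Lemmas 6 and 7 therefore apply with $M=O(\eta^{-3})$. For small $\gamma$, they allow us to replace $\sqrt{3h}\,W_i'(\theta)$ by $G_i(\theta/h)$, and $Q'$ by an independent Gaussian matrix, with error $o(1)$.

Since $1-\rho_i(x)\le C|x|^2$, Dudley's bound and Gaussian concentration give

$$\sup_{|x|\le n^C,\ |x-y|\le n^{-c}}|G_i(x)-G_i(y)|\prec n^{-c}. \tag{18}$$

We condition on the Gaussian matrices and use (18) to remove the nets and the rounding. This proves (17).

Now fix any sequence $Q_0$ with $\|Q_0\|\le\log n$, and put $\Psi_i(x)=\theta_i(hx,Q_0)/h$. The parametrization is smooth with linear part (3). Hence, on $\mathcal B/h$,

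$$\Psi_i(x)-\Psi_i(y)=(x-y)^{(i)}+O(n^{-c}|x-y|). \tag{19}$$

### B. The critical window

If $\alpha=3/5$, then $\Psi_i(x)=x^{(i)}+O(n^{-c})$ on $\mathcal B/h$, and $nh^{5/2}\to\lambda^{5/2}$. Thus $\Gamma(hx)$ converges locally uniformly to (5).

Almost surely $\sup_{|x|\le t}|G_i(x)|=O(\sqrt{\log t})$ as $t\to\infty$, so near-maximizers are tight. A continuous Gaussian process on $\mathbb R^\nu$ whose increments have nonzero variance almost surely has at most one maximizer [21, Lemma 2.6].

Apply (17) to $\mathcal A_n=hF\cap\mathcal B$ for closed $F$. The portmanteau theorem and (3) give (ii).

### C. Extremes of the Gaussian field

Let $\alpha<3/5$, and put

$$r_n=\big(\tfrac34(d-1)(3-5\alpha)\,nm\log n\big)^{-1/4},\qquad \ell=r_n/h=n^{(3-5\alpha)/4+o(1)}.$$

Let $X(x)=d^{-1/2}\sum_iG_i(\Psi_i(x))$. Let $X^0$ be the stationary field obtained by putting $x^{(i)}$ in place of $\Psi_i(x)$.

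The covariance of $X^0$ is less than one away from zero. Near zero it is one minus a positive definite quadratic form, up to $o(|x|^2)$. For such a field, the Pickands–Piterbarg theorem [17, Theorem 7.1] gives $K_0>0$ such that every fixed cube $\mathcal C$ satisfies

$$\mathbb P\big(\max_{\mathcal C}X^0>u\big)\sim K_0|\mathcal C|\,u^{\nu-1}e^{-u^2/2}\qquad(u\to\infty). \tag{20}$$

By (18), (19) and the stationarity of each $G_i$, the field $X$ on any cube of bounded side is within $O_\prec(n^{-c})$ of a copy of $X^0$.

Choose $u\to\infty$ with $K_0\ell^\nu u^{\nu-1}e^{-u^2/2}=1$, so that $u^2\sim2\nu\log\ell$. Put $\mathcal Y_n(z)=u(X(\ell z)-u)$. We show that, for finitely many cubes $\mathcal C_j$ with disjoint interiors and real numbers $t_j$,

$$\mathbb P\big(\max_{\mathcal C_j}\mathcal Y_n\le t_j\text{ for all }j\big)\to\exp\Big(-\sum_j|\mathcal C_j|e^{-t_j}\Big). \tag{21}$$

Fill the cubes $\ell\mathcal C_j$ with blocks of integer side $T$, separated by corridors of width one. By (20), discarding the rest changes the probability by $O(1/T)+o(1)$. By (18), we may also restrict each block to a grid of mesh $\ell^{-\gamma}$, for any fixed $\gamma>0$. If the blocks were independent, (21) would follow from (20) on letting $n\to\infty$ and then $T\to\infty$.

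By (19) and Lemma 7, the correlation $\varrho(x,y)$ between points of different blocks lies in $[0,\varrho_0]$, where $\varrho_0<1$ does not depend on $T$ or $\gamma$. The normal comparison inequality [16, Theorem 4.2.1] then bounds the effect of making the blocks independent by

$$\sum_{x,y}\varrho(x,y)\,\ell^{-2\nu/(1+\varrho(x,y))+o(1)}, \tag{22}$$

where the sum runs over grid points in different blocks.

Call row $i$ *close* if $|\Psi_i(x)-\Psi_i(y)|\le\ell^{5\nu\gamma}$. A set of $k$ rows involves $e_k=k(2d-1-k)/2$ of the $\nu$ coordinates. Fix $x$ and the other coordinates of $y$. By (19), closeness of these $k$ rows confines the $e_k$ coordinates to a set of diameter $O(\ell^{5\nu\gamma})$. There are therefore at most $\ell^{2\nu-e_k+O(\gamma)}$ pairs with exactly $k$ close rows. We distinguish three cases.

- If $k=0$, there are $O(\ell^{2\nu+2\nu\gamma})$ pairs, and $\varrho\le C\ell^{-5\nu\gamma/2}$. Their contribution to (22) is at most $\ell^{-\nu\gamma/2+o(1)}$.

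- If $1\le k<d$, then $\varrho\le k/d+o(1)$. Up to $O(\gamma)$, the exponent of $\ell$ is at most
$$2\nu-e_k-\frac{2\nu d}{d+k}=-\frac{k(k+1)(d-k)}{2(d+k)}<0.$$

- If $k=d$, the exponent is at most $\nu-2\nu/(1+\varrho_0)<0$, again up to $O(\gamma)$.

For small $\gamma$, (22) tends to zero. This proves (21).

### D. Location of the maximum

Let $p(z)=\frac12\sum_{i<j}a_{ij}z_{ij}^2$. The choice of $r_n$ gives $un\sqrt{3h/d}\;r_n^2\to1$. Therefore

$$\frac u{\sqrt d}\,\Gamma(r_nz)-u^2=\mathcal Y_n(z)-(1+o(1))\,p(z).$$

By (20), for $t\ge0$, the maximum of $X^0$ on a unit cube exceeds $u+t/u$ with probability at most $C\ell^{-\nu}e^{-t/2}$. Summing over unit cubes gives

$$\mathbb P\big(\mathcal Y_n(z)>p(z)/2\text{ for some }z\in\mathcal B/r_n,\ |z|\ge M\big)\le C\int_{|z|\ge M/2}e^{-c|z|^2}dz+o(1).$$

Together with (21), this shows that points outside $[-M,M]^\nu$ may be disregarded, at a cost that vanishes as $M\to\infty$.

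Partition $[-M,M]^\nu$ into small cubes $\mathcal C_j$, with centers $z_j$, on which $p$ oscillates by less than a fixed $\eta_0>0$. By (21), the variables $\max_{\mathcal C_j}\mathcal Y_n-p(z_j)$ converge to independent Gumbel variables with locations $\log w_j$, where $w_j=|\mathcal C_j|e^{-p(z_j)}$.

Let $F$ be closed. For these Gumbel variables, the probability that some cube meeting $F$ comes within $3\eta_0$ of the overall maximum is at most

$$e^{3\eta_0}\sum_{j:\,\mathcal C_j\cap F\ne\emptyset}w_j\Big/\sum_jw_j.$$

Apply (17) to $\mathcal A_n=r_nF\cap\mathcal B$. Let the mesh and $\eta_0$ tend to zero, and then let $M\to\infty$. We obtain

$$\limsup_n\mathbb P(\hat\omega/r_n\in F)\le\int_Fe^{-p}\Big/\int_{\mathbb R^\nu}e^{-p}.$$

Hence the $\hat\omega_{ij}/r_n$ converge to independent $\mathcal N(0,1/a_{ij})$ variables. By (3), $\hat\Theta=\hat\Omega+o_P(r_n)$. This gives (4) and completes the proof. ∎

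## References

[1] P. Comon, "Independent component analysis, a new concept?" *Signal Processing*, vol. 36, 1994.

[2] P. Tichavský, Z. Koldovský and E. Oja, "Performance analysis of the FastICA algorithm and Cramér–Rao bounds for linear independent component analysis," *IEEE Trans. Signal Process.*, vol. 54, 2006.

[3] T. Wei, "A convergence and asymptotic analysis of the generalized symmetric FastICA algorithm," *IEEE Trans. Signal Process.*, vol. 63, 2015.

[4] O. Vasicek, "A test for normality based on sample entropy," *J. Roy. Statist. Soc. B*, vol. 38, 1976.

[5] D.-T. Pham, "Blind separation of instantaneous mixture of sources based on order statistics," *IEEE Trans. Signal Process.*, vol. 48, 2000.

[6] E. G. Learned-Miller and J. W. Fisher III, "ICA using spacings estimates of entropy," *J. Mach. Learn. Res.*, vol. 4, 2003.

[7] N. Cressie, "On the logarithms of high-order spacings," *Biometrika*, vol. 63, 1976.

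[8] P. Hall, "On powerful distributional tests based on sample spacings," *J. Multivariate Anal.*, vol. 19, 1986.

[9] B. van Es, "Estimating functionals related to a density by a class of statistics based on spacings," *Scand. J. Statist.*, vol. 19, 1992.

[10] A. Chen and P. J. Bickel, "Efficient independent component analysis," *Ann. Statist.*, vol. 34, 2006.

[11] R. J. Samworth and M. Yuan, "Independent component analysis via nonparametric maximum likelihood estimation," *Ann. Statist.*, vol. 40, 2012.

[12] F. Laplante, C. Ambroise and P. Humbert, "Contrast-free ICA and causal inference via Wasserstein distances to the Gaussian," arXiv:2607.12832, 2026.

[13] M. D. Cattaneo, R. K. Crump and M. Jansson, "Small bandwidth asymptotics for density-weighted average derivatives," *Econometric Theory*, vol. 30, 2014.

[14] P. Hall, "Central limit theorem for integrated square error of multivariate nonparametric density estimators," *J. Multivariate Anal.*, vol. 14, 1984.

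[15] V. Chernozhukov, D. Chetverikov and K. Kato, "Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors," *Ann. Statist.*, vol. 41, 2013.

[16] M. R. Leadbetter, G. Lindgren and H. Rootzén, *Extremes and Related Properties of Random Sequences and Processes*. Springer, 1983.

[17] V. I. Piterbarg, *Asymptotic Methods in the Theory of Gaussian Processes and Fields*. Amer. Math. Soc., 1996.

[18] E. Bolthausen and N. Kistler, "On a nonhierarchical version of the generalized random energy model," *Ann. Appl. Probab.*, vol. 16, 2006.

[19] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[20] V. Bally and L. Caramellino, "Asymptotic development for the CLT in total variation distance," *Bernoulli*, vol. 22, 2016.

[21] J. Kim and D. Pollard, "Cube root asymptotics," *Ann. Statist.*, vol. 18, 1990.
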